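# The Gauss–Seidel Iteration for Singular Discrete-Time Riccati-Type Equations: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quadratic control of discrete-time linear systems with Markovian jumps and multiplicative noise leads to coupled algebraic Riccati equations. Their maximal solutions have been studied by Costa and Marques [6], Freiling and Hochhaus [8], and Dragan, Morozan and Stoica [7]. Ivanov proposed a Gauss–Seidel iteration for these equations [9] and later extended it to the singular case [10]. We give a short proof of the convergence theorem for that extension, [10, Theorem 4.1], with a necessary correction to its maximality clause.

For an $N$-tuple $\mathbf X=(X(1),\dots,X(N))$ of real symmetric $n\times n$ matrices, put $\mathcal E_i(\mathbf X)=\sum_{j=1}^N p_{ij}X(j)$ and

$$
\begin{aligned}
Q(i,\mathbf X)&=\textstyle\sum_{l=0}^r A_l(i)^T\mathcal E_i(\mathbf X)A_l(i)+C(i)^TC(i),\\
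S(i,\mathbf X)&=\textstyle\sum_{l=0}^r A_l(i)^T\mathcal E_i(\mathbf X)B_l(i)+L(i),\\
R(i,\mathbf X)&=\textstyle\sum_{l=0}^r B_l(i)^T\mathcal E_i(\mathbf X)B_l(i)+R(i).
\end{aligned}
$$

Here $(p_{ij})$ is a stochastic matrix, $A_l(i)$ is $n\times n$, $B_l(i)$ and $L(i)$ are $n\times m$, and $R(i)$ is symmetric and possibly indefinite. The equations are

$$
X(i)=\mathcal P(i,\mathbf X):=Q(i,\mathbf X)-S(i,\mathbf X)R(i,\mathbf X)^\dagger S(i,\mathbf X)^T,\qquad i=1,\dots,N, \tag{1}
$$

where $\dagger$ denotes the Moore–Penrose inverse, subject to

$$
R(i,\mathbf X)\ge0,\qquad \operatorname{Ker}R(i,\mathbf X)\subseteq\operatorname{Ker}S(i,\mathbf X),\qquad i=1,\dots,N. \tag{2}
$$

Let $\operatorname{dom}\mathcal P^\dagger$ be the set of tuples satisfying (2). A *subsolution* is a tuple $\mathbf Y\in\operatorname{dom}\mathcal P^\dagger$ with $Y(i)\le\mathcal P(i,\mathbf Y)$ for all $i$. The *maximal solution*, when it exists, is the solution of (1)–(2) that lies above all the others.

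A *gain* is a tuple $\mathbf G=(G(1),\dots,G(N))$ of $m\times n$ matrices. It determines the matrices $A_l^{\mathbf G}(i)=A_l(i)+B_l(i)G(i)$ and the closed loop

$$
x(t+1)=\Big[A_0^{\mathbf G}(\eta_t)+\sum_{l=1}^r w_l(t)A_l^{\mathbf G}(\eta_t)\Big]x(t).
$$

The Markov chain $\eta_t$ has transition matrix $(p_{ij})$. The vectors $w(t)$ have mean zero and identity covariance, and they are independent of one another and of the chain.

**Definition 1.1.** *A gain is stabilizing if $E|x(t)|^2$ decays exponentially for every initial state and mode. The couple $(\mathbf A,\mathbf B)$ is stabilizable if such a gain exists.*

Theorem 4.1 of [10] considers a starting point $\mathbf X^{(0)}$ that lies above a subsolution and satisfies $\mathcal P(i,\mathbf X^{(0)})\le X(i)^{(0)}$ for all $i$. It asserts that the iterates decrease to the maximal solution. **Read literally, the maximality assertion is false**, because a non-maximal solution is an admissible starting point (Example 3.1). Under the same hypotheses, we prove all the other assertions and show that the limit is the greatest solution *below* $\mathbf X^{(0)}$. This yields the printed conclusion in every instance in which it is true.

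The only earlier argument for this theorem known to us is the one in [10]. It uses four lemmas, on pseudoinverses, block matrices, kernel inclusions and difference identities, followed by a three-part induction. It ends without checking that the limit satisfies (1), which is not automatic because the pseudoinverse is discontinuous (Example 2.1). Our proof uses one elementary lemma: condition (2) says exactly that a family of affine, order-preserving maps is bounded below at $\mathbf X$. A single inequality then bounds the iterates and keeps both them and their limit in the domain.

The ingredients have known sources. The lemma is the classical criterion for minimizing a singular quadratic form; see Albert [1] and [4, Appendix A.5.5]. Li, Han and Zhang [11] use that criterion for jump systems on a finite horizon. Our invariant comes from asynchronous policy iteration for discounted decision processes; see Williams and Baird [13] and Bertsekas and Tsitsiklis [3]. The limit step adapts an argument of Bertsekas [2, Proposition 5.8] for synchronous updates. A recent order-theoretic treatment by Peng, Stachurski and Yang [12] assumes that every policy operator is globally stable and compares the iterates with value iteration. Our convergence proof needs no discounting, stability or comparison sequence, and it invokes none of these results.

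Section 2 contains the proof and two conditions that guarantee unrestricted maximality. Section 3 treats the positive definite case and gives the counterexample. Section 4 deduces the linear matrix inequality (LMI) characterization [10, Theorem 4.2].

Inequalities between tuples are componentwise in the semidefinite order, and $<$ means that every difference is positive definite. Omitting the index $i$ denotes the whole tuple, as in $\mathcal P(\mathbf X)$.

## 2. The positive semidefinite case

To each gain $\mathbf G$ we attach the map

$$
\Phi_{\mathbf G}(i,\mathbf X)=Q(i,\mathbf X)+S(i,\mathbf X)G(i)+G(i)^TS(i,\mathbf X)^T+G(i)^TR(i,\mathbf X)G(i).
$$

Collecting the terms that contain $\mathbf X$ gives

$$
\Phi_{\mathbf G}(\mathbf X)=\mathcal L_{\mathbf G}(\mathbf X)+\Phi_{\mathbf G}(0),\qquad
\mathcal L_{\mathbf G}(i,\mathbf X)=\sum_{l=0}^r A_l^{\mathbf G}(i)^T\mathcal E_i(\mathbf X)A_l^{\mathbf G}(i). \tag{3}
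$$

Thus $\Phi_{\mathbf G}$ is affine and order-preserving.

Put $F(i,\mathbf X)=-R(i,\mathbf X)^\dagger S(i,\mathbf X)^T$ and $\mathbf F_k=\mathbf F(\mathbf X^{(k)})$. The iteration is

$$
X(i)^{(k+1)}=\Phi_{\mathbf F_k}\Big(i,\big(X(1)^{(k+1)},\dots,X(i-1)^{(k+1)},X(i)^{(k)},\dots,X(N)^{(k)}\big)\Big) \tag{4}
$$

for $i=1,\dots,N$ and $k\ge0$. By (3), this is iteration (12) of [10], where $A_l^{\mathbf F_k}(i)$ is written $\widehat A_l(i,\mathbf X^{(k)})$ or $\tilde A_l(i,\mathbf X^{(k)})$, and $\Phi_{\mathbf F_k}(i,0)$ is written $T(i,\mathbf X^{(k)})$.

**Lemma 2.1.** *A tuple $\mathbf X$ lies in $\operatorname{dom}\mathcal P^\dagger$ if and only if $\Phi_{\mathbf G}(\mathbf X)$ has a lower bound independent of $\mathbf G$. In that case*

$$
\mathcal P(\mathbf X)=\Phi_{\mathbf F(\mathbf X)}(\mathbf X)\le\Phi_{\mathbf G}(\mathbf X)\qquad\text{for every gain }\mathbf G. \tag{5}
$$

*Proof.* Fix $i$ and omit the arguments $(i,\mathbf X)$. If (2) holds, the columns of $S^T$ lie in the range of $R$. Hence $RF=-S^T$, and

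$$
\Phi_{\mathbf G}=\mathcal P+(G-F)^TR\,(G-F).
$$

Since $R\ge0$, this proves (5).

Conversely, suppose that a lower bound exists, and fix $x\ne0$. As $G$ varies, $u=Gx$ ranges over $\mathbb R^m$, so $2x^TSu+u^TRu$ is bounded below in $u$. Replacing $u$ by $tu$, $t\in\mathbb R$, shows that $u^TRu\ge0$, and that $x^TSu=0$ whenever $Ru=0$. Since $x$ was arbitrary, (2) follows. $\square$

**Theorem 2.1.** *Suppose that the symmetric tuples $\hat{\mathbf X}$ and $\mathbf X^{(0)}$ satisfy*

(a) $\hat{\mathbf X}\in\operatorname{dom}\mathcal P^\dagger$;

(b) $\mathcal P(\hat{\mathbf X})\ge\hat{\mathbf X}$;

(c) $\mathbf X^{(0)}\ge\hat{\mathbf X}$;

(d) $\mathcal P(\mathbf X^{(0)})\le\mathbf X^{(0)}$.

*Then the iterates (4) lie in $\operatorname{dom}\mathcal P^\dagger$ and have the following properties.*

(i) *For all $k$ and $i$, we have $\mathbf X^{(k)}\ge\mathbf X^{(k+1)}\ge\hat{\mathbf X}$ and*

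$$
\mathcal P(i,\mathbf X^{(k)})=X(i)^{(k+1)}+\sum_{l=0}^r A_l^{\mathbf F_k}(i)^T\Big[\sum_{j<i}p_{ij}\big(X(j)^{(k)}-X(j)^{(k+1)}\big)\Big]A_l^{\mathbf F_k}(i). \tag{6}
$$

(ii) *The iterates converge to a solution $\tilde{\mathbf X}\ge\hat{\mathbf X}$ of (1)–(2), and $\tilde{\mathbf X}\ge\mathbf Y$ for every subsolution $\mathbf Y\le\mathbf X^{(0)}$. In particular, $\tilde{\mathbf X}$ is the maximal solution if and only if every solution lies below $\mathbf X^{(0)}$.*

*Proof.* If $\mathbf Y$ is a subsolution and $\mathbf Z\ge\mathbf Y$, then (5) gives

$$
\mathbf Y\le\Phi_{\mathbf G}(\mathbf Y)\le\Phi_{\mathbf G}(\mathbf Z)\qquad\text{for every gain }\mathbf G. \tag{7}
$$

By Lemma 2.1, every tuple above a subsolution therefore lies in $\operatorname{dom}\mathcal P^\dagger$.

Fix any subsolution $\mathbf Y\le\mathbf X^{(0)}$; one choice is $\hat{\mathbf X}$. By (d) and (5), the pair $(\mathbf Z,\mathbf G)=(\mathbf X^{(0)},\mathbf F_0)$ satisfies

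$$
\mathbf Y\le\mathbf Z,\qquad \Phi_{\mathbf G}(\mathbf Z)\le\mathbf Z. \tag{8}
$$

Iteration (4) changes this pair by two kinds of move, and both preserve (8).

- *One component $Z(i)$ is replaced by $\Phi_{\mathbf G}(i,\mathbf Z)$.* The new tuple satisfies $\Phi_{\mathbf G}(\mathbf Z)\le\mathbf Z'\le\mathbf Z$. Hence $\mathbf Y\le\mathbf Z'$ by (7), and $\Phi_{\mathbf G}(\mathbf Z')\le\Phi_{\mathbf G}(\mathbf Z)\le\mathbf Z'$.
- *The gain $\mathbf G$ is replaced by $\mathbf F(\mathbf Z)$.* By (5), this can only decrease $\Phi_{\mathbf G}(\mathbf Z)$.

So the iterates decrease and stay above $\mathbf Y$. Subtracting (4) from $\mathcal P(i,\mathbf X^{(k)})=\Phi_{\mathbf F_k}(i,\mathbf X^{(k)})$ and using (3) gives (6). This proves (i), and shows that $\mathbf X^{(k+1)}\le\mathcal P(\mathbf X^{(k)})$.

Being decreasing and bounded below, the iterates have a limit $\tilde{\mathbf X}\ge\mathbf Y$, which therefore lies in $\operatorname{dom}\mathcal P^\dagger$. Moreover,

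$$
\mathcal P(\tilde{\mathbf X})\le\Phi_{\mathbf F_k}(\tilde{\mathbf X})\le\mathbf X^{(k+1)}\le\mathcal P(\mathbf X^{(k)})\le\Phi_{\mathbf F(\tilde{\mathbf X})}(\mathbf X^{(k)}). \tag{9}
$$

The first and last inequalities are (5). The second holds because the tuple on the right of (4) lies above $\tilde{\mathbf X}$. The last term of (9) is a fixed affine function of $\mathbf X^{(k)}$, so it tends to $\Phi_{\mathbf F(\tilde{\mathbf X})}(\tilde{\mathbf X})=\mathcal P(\tilde{\mathbf X})$. Hence $\tilde{\mathbf X}=\mathcal P(\tilde{\mathbf X})$.

The final assertion follows because solutions are subsolutions and $\tilde{\mathbf X}\le\mathbf X^{(0)}$. $\square$

The condition at the end of (ii) can often be checked without knowing any solution.

**Corollary 2.1.** *Under (a)–(d), the limit $\tilde{\mathbf X}$ lies above every subsolution, and hence is the maximal solution, if either*

(e) $\mathcal P(\mathbf X^{(0)})<\mathbf X^{(0)}$, *or*

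(f) $\Phi_{\mathbf G}(\mathbf X^{(0)})\le\mathbf X^{(0)}$ *for some stabilizing gain $\mathbf G$. This holds, for example, if $\mathbf F_0$ is stabilizing.*

*If (a) and (b) hold and $(\mathbf A,\mathbf B)$ is stabilizable, then some $\mathbf X^{(0)}$ satisfies (c), (d) and (f).*

*Proof.* Let $\mathbf Y$ be any subsolution. For the first assertion it suffices to show that $\mathbf Y\le\mathbf X^{(0)}$.

Under (e), put $\mathbf Y_s=(1-s)\hat{\mathbf X}+s\mathbf Y$, and take the largest $s\in[0,1]$ with $\mathbf Y_s\le\mathbf X^{(0)}$. Since $\Phi_{\mathbf F_0}$ is affine, (7) gives

$$
\mathbf Y_s\le\Phi_{\mathbf F_0}(\mathbf Y_s)\le\Phi_{\mathbf F_0}(\mathbf X^{(0)})=\mathcal P(\mathbf X^{(0)})<\mathbf X^{(0)}.
$$

The strict inequality forces $s=1$.

Under (f), successive conditioning in the closed loop gives, for every symmetric tuple $\mathbf Z$,

$$
x^T\mathcal L_{\mathbf G}^t(i,\mathbf Z)\,x=E\big[x(t)^TZ(\eta_t)x(t)\mid x(0)=x,\ \eta_0=i\big].
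$$

Thus $\mathcal L_{\mathbf G}^t\to0$. By (f), (7) and (3), the difference $\mathbf D=\mathbf X^{(0)}-\mathbf Y$ satisfies $\mathbf D\ge\mathcal L_{\mathbf G}(\mathbf D)$. Iterating gives $\mathbf D\ge\mathcal L_{\mathbf G}^t(\mathbf D)\to0$, so $\mathbf D\ge0$.

For the last assertion, take a stabilizing $\mathbf G$. Since $I-\mathcal L_{\mathbf G}$ is invertible, $\Phi_{\mathbf G}$ has a fixed point $\mathbf X^{(0)}$, and this point satisfies (f). The preceding paragraph used neither (c) nor (d), so with $\mathbf Y=\hat{\mathbf X}$ it proves (c). Then $\mathbf X^{(0)}\in\operatorname{dom}\mathcal P^\dagger$, and (5) gives (d). $\square$

The segment argument for (e) is a standard device for concave monotone maps. The argument for (f) is also standard; compare [12, Lemma 2.2]. Chiang and Fan [5, Theorem 3.2] use the same kind of starting point for a single nonsingular equation.

**Example 2.1.** This example shows why the gain is frozen in the last term of (9). Take $N=n=m=r=1$, $A_0=B_0=1$, $A_1=\tfrac12$ and $B_1=C=L=R=0$. Then $\mathcal P(X)=X/4$ on the domain $X\ge0$. With $\hat X=0$ and $X^{(0)}=1$, the iterates are $X^{(k)}=4^{-k}$. The pseudoinverses $R(1,X^{(k)})^\dagger=4^k$ are unbounded, and the gains $F_k=-1$ do not converge to $F(1,0)=0$.

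## 3. The positive definite case

The convergence result quoted from [9] as [10, Theorem 2.1] is a special case, with the same correction to maximality.

**Corollary 3.1.** *Assume (b)–(d), and let $R(i,\hat{\mathbf X})>0$ for all $i$. Then the conclusions of Theorem 2.1 hold, and all the matrices $R(i,\mathbf X^{(k)})$ and $R(i,\tilde{\mathbf X})$ are positive definite. Thus (4) involves only ordinary inverses.*

*Proof.* Condition (a) is automatic, and $R(i,\mathbf X^{(k)})\ge R(i,\tilde{\mathbf X})\ge R(i,\hat{\mathbf X})>0$. $\square$

**Example 3.1.** Take $N=n=m=1$, $A_0=2$, $B_0=R=1$ and $C=L=0$, with no noise terms. The gain $G=-2$ is stabilizing. The domain is $X>-1$, where

$$
\mathcal P(X)=4X-\frac{4X^2}{1+X}=\frac{4X}{1+X}.
$$

The solutions are $0$ and $3$. The choice $\hat X=X^{(0)}=0$ satisfies (a)–(d), but every iterate equals $0$, whereas the maximal solution is $3$.

Taking instead $m=2$, $B_0=(1\ \ 0)$ and $R=\operatorname{diag}(1,0)$ gives the same map $\mathcal P$ with $R(1,X)$ singular. Since $L=0$, both versions satisfy the standing assumption of [10] that its operator $\Pi$ is linear and positive. The restriction in Theorem 2.1(ii) therefore cannot be removed in either case, even for stabilizable systems.

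## 4. The LMI approach

Consider the semidefinite program

$$
\max\ \sum_{i=1}^N\operatorname{tr}Y(i)\quad\text{subject to}\quad
\begin{pmatrix}Q(i,\mathbf Y)-Y(i)&S(i,\mathbf Y)\\ S(i,\mathbf Y)^T&R(i,\mathbf Y)\end{pmatrix}\ge0,\quad i=1,\dots,N, \tag{10}
$$

over symmetric tuples $\mathbf Y$. Its link with (1)–(2) is derived in [10, Theorem 4.2] from the maximality clause. The next statement shows that this application holds without any correction. The closing trace argument is the one used in [10].

**Theorem 4.1.** *If $(\mathbf A,\mathbf B)$ is stabilizable and a subsolution exists, then (1)–(2) has a maximal solution, and it is the unique optimizer of (10).*

*Proof.* At the vector $(x,G(i)x)$, the quadratic form of the block matrix in (10) equals $x^T(\Phi_{\mathbf G}(i,\mathbf Y)-Y(i))x$. As $x$ and $\mathbf G$ vary, these vectors are dense in $\mathbb R^{n+m}$. So $\mathbf Y$ is feasible exactly when $\mathbf Y\le\Phi_{\mathbf G}(\mathbf Y)$ for all $\mathbf G$. By Lemma 2.1, this says that $\mathbf Y$ is a subsolution.

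Corollary 2.1 supplies a solution $\tilde{\mathbf X}$ above all subsolutions. It is maximal and feasible, and $\sum_i\operatorname{tr}(\tilde X(i)-Y(i))>0$ for every other feasible $\mathbf Y$. $\square$

## 5. Conclusion

Under hypotheses (a)–(d), convergence of the singular Gauss–Seidel iteration follows from one completed square, the invariant (8) and the chain of inequalities (9). The limit is the greatest solution below the starting point. It need not be the maximal solution, but it is maximal when (d) is strict or the initial gain is stabilizing.

## 6. References

[1] Albert, A. (1969). Conditions for positive and nonnegative definiteness in terms of pseudoinverses, *SIAM Journal on Applied Mathematics*, Vol. 17, 434–440.

[2] Bertsekas, D.P. (2017). Regular policies in abstract dynamic programming, *SIAM Journal on Optimization*, Vol. 27. Numbering as in arXiv:1609.03115.

[3] Bertsekas, D.P. & Tsitsiklis, J.N. (1996). *Neuro-Dynamic Programming*, Athena Scientific.

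[4] Boyd, S. & Vandenberghe, L. (2004). *Convex Optimization*, Cambridge University Press.

[5] Chiang, C.-Y. & Fan, H.-Y. (2021). An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations, arXiv:2111.08923.

[6] Costa, O.L.V. & Marques, R.P. (1999). Maximal and stabilizing Hermitian solutions for discrete-time coupled algebraic Riccati equations, *Mathematics of Control, Signals and Systems*, Vol. 12, 167–195.

[7] Dragan, V., Morozan, T. & Stoica, A.M. (2010). Iterative algorithm to compute the maximal and stabilising solutions of a general class of discrete-time Riccati-type equations, *International Journal of Control*, Vol. 83, 837–847.

[8] Freiling, G. & Hochhaus, A. (2003). Properties of the solutions of rational matrix difference equations, *Computers & Mathematics with Applications*, Vol. 45, 1137–1154.

[9] Ivanov, I. (2011). An improved method for solving a system of discrete-time generalized Riccati equations, *Journal of Numerical Mathematics and Stochastics*, Vol. 3, 57–70.

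[10] Ivanov, I. (2012). Iterations for a general class of discrete-time Riccati-type equations: a survey and comparison, book chapter, IntechOpen, doi:10.5772/45718.

[11] Li, H., Han, C. & Zhang, H. (2018). Optimal control and stabilization problem for discrete-time Markov jump systems with indefinite weight costs, arXiv:1803.07270.

[12] Peng, C., Stachurski, J. & Yang, J. (2026). Dynamic programming without contractivity, arXiv:2606.12777.

[13] Williams, R.J. & Baird, L.C. (1993). Analysis of some incremental variants of policy iteration: first steps toward understanding actor-critic learning systems, Technical Report NU-CCS-93-11, Northeastern University.
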